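# Asymptotically Optimal Modularity-Norm Bounds for Markov Random Field MAP Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

For Markov Random Fields (MRF) with pairwise cliques and two labels, Cour showed that the LP relaxation approximates the Maximum A Posteriori (MAP) value with additive error $M/4$, where $M$ is the *modularity norm* of the potentials. We determine how far this bound extends and how far it can be improved.

Consider cliques of size at most $c$, $k$ labels and potentials of arbitrary sign, and let $m=\min(c,k)$. The worst-case gap of the LP is $(\frac12\log_2 m+O(1))M$, and site-by-site rounding attains this error. Unless P = NP, no polynomial-time algorithm achieves a coefficient of $M$ below $\frac12\log_2 m-\frac12\log_2\log_2 m-1$. If $c\ge k\log_2 k$ or $k\ge c^2$, this improves to $\frac12\log_2 m-\frac32$. Both lower bounds hold unconditionally for a linear number of levels of the Lasserre hierarchy. Thus, assuming P ≠ NP, the LP is optimal in this norm up to a factor $1+o(1)$ as $m\to\infty$.

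# Chapter 1. Introduction

MAP estimation asks for the assignment of labels that maximizes a sum of clique potentials. The problem is NP-hard, so one usually solves a convex relaxation and rounds its solution. When the potentials have both signs, the natural guarantees are additive.

Ravikumar and Lafferty [1] bounded the additive error of a convex quadratic relaxation by a quarter of the $\ell_1$ norm of the pairwise potentials. Kumar, Kolmogorov and Torr [2] carried this bound over to the LP relaxation. The $\ell_1$ norm changes under reparameterization, and for two labels Cour [3, Section 8.3] replaced it by the invariant modularity norm. The same report treats larger cliques and label sets through a multiplicative bound, which has since been improved [4, 5]. We know of no corresponding extension of the modularity-norm bound.

The closest results come from two other areas. The first is approximation theory. Kalton and Roberts [6] proved that a nearly modular set function is uniformly close to a modular one; see [7, 8] for better constants. This yields an error $O(M)$ when $k=2$. Brudnyi and Kalton [9] proved that a continuous function with second differences at most 1 on an $n$-dimensional convex body is within $\frac12\log_2 n+\frac54$ of an affine function. Together with our Proposition 3.1.1, this gives the coefficient $\log_2(ck)+\frac52$, which grows with the *larger* of the two parameters.

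The second area is hardness of approximation. Chan [10] proved NP-hardness, and Tulsiani [11] proved Lasserre gaps, for predicates defined by pairwise independent codes. A non-modular predicate has range 1 and modularity norm at least 1, so these results do not directly give a coefficient above 1. Raghavendra's theorem [12] identifies an optimal algorithm under the Unique Games Conjecture, but does not give the value of its guarantee.

We contribute three results, with $m=\min(c,k)$:

1) The LP with site-by-site rounding has error at most $(\frac12\log_2 m+26)M$. The bound improves when the LP marginals are peaked (Chapter 4).

2) The worst-case LP gap is at least $(\frac12\log_2 m-\frac12)M$. Moreover, any clique-by-clique bound for the LP that is invariant under relabeling and negation is at least a quarter of the modularity norm (Chapter 5).

3) Improving the leading term $\frac12\log_2 m$ is NP-hard, and a linear number of Lasserre levels does not improve it either. When $c$ is a power of two and P ≠ NP, the best polynomial-time coefficient tends to exactly $\frac12\log_2 c$ as $k\to\infty$ (Chapter 6).

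Several ingredients have earlier sources. Repeated exchange of coordinates is the crossover process studied in [13]. Section 4.2 adapts the self-bounding recombination argument of [6]. It uses a Euclidean variance estimate, in the spirit of the use of Rademacher type in [9], and the orientation of tree components familiar from cuckoo hashing [14]. Entropy as a nearly linear function goes back to Ribe [15], and our hard potential is a minimum-entropy set cover in the sense of [16].

# Chapter 2. Markov random fields and the modularity norm

Throughout, $c,k\ge2$, $m=\min(c,k)$, $[k]=\{0,\dots,k-1\}$ and $\log=\log_2$. Entropies are in bits.

## 2.1 MAP inference and the LP relaxation

An MRF with node set $V$ has the objective

$$\epsilon(x)=\sum_{i\in V}\theta_i(x_i)+\sum_C\theta_C(x_C),\qquad x\in[k]^V,$$

where each clique $C$ has between 2 and $c$ nodes. The potentials are given as tables. We write $\epsilon^*=\max_x\epsilon(x)$.

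The LP relaxation has a distribution $p_i$ on $[k]$ for each node. For each clique it has a distribution $\mu_C$ on $[k]^C$ whose marginals are the $p_i$. Its value is

$$\epsilon^*_{LP}=\max\ \sum_i E_{p_i}[\theta_i]+\sum_C E_{\mu_C}[\theta_C]\ \ge\ \epsilon^*.$$

## 2.2 The modularity norm

**Definition 2.2.1 (modularity norm).** Let $x,y\in[k]^r$ and let $S$ be a set of coordinates. The *exchange* of $(x,y)$ along $S$ is the pair $x'=(x_S,y_{\bar S})$, $y'=(y_S,x_{\bar S})$. For $f:[k]^r\to\mathbb R$, let

$$\|f\|_{\rm mod}=\max_{x,y,S}|f(x)+f(y)-f(x')-f(y')|.$$

For an MRF, let $M=\sum_C\|\theta_C\|_{\rm mod}$.

When $r=k=2$, this is $|f(0,0)+f(1,1)-f(0,1)-f(1,0)|$, and the bound of [3] reads $M/4$.

In general $\|\cdot\|_{\rm mod}$ is a seminorm. It does not increase when $f$ is composed with maps applied to individual coordinates. It is unchanged when unary functions are added to $f$, so $M$ is invariant under the reparameterizations that move unary terms between cliques and nodes.

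## 2.3 Criteria

**Definition 2.3.1 (optimal coefficients).** Over all MRFs with parameters $c,k$:

- $\gamma(c,k)$ is the least $\gamma$ such that $\epsilon^*_{LP}-\epsilon^*\le\gamma M$ always holds.
- $\alpha(c,k)$ is the infimum of the $\alpha\ge0$ for which some polynomial-time algorithm, given rational potentials, always returns $x$ with $\epsilon(x)\ge\epsilon^*-\alpha M$.

Both are nondecreasing in $c$. They are also nondecreasing in $k$, since duplicating a label changes none of $\epsilon^*$, $\epsilon^*_{LP}$ and $M$.

# Chapter 3. Preliminaries

## 3.1 Exchanges of fractional assignments

Let $P$ be the set of $r$-tuples $p=(p_1,\dots,p_r)$ of distributions on $[k]$. For $f:[k]^r\to\mathbb R$, let $F(p)$ be the expectation of $f$ under the product of the $p_i$.

**Proposition 3.1.1 (fractional exchange).** *If $p,q,p',q'\in P$ and $p+q=p'+q'$, then*

$$|F(p)+F(q)-F(p')-F(q')|\le\|f\|_{\rm mod}.$$

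*Proof.* Fix $i$. Let $d^+$ and $d^-$ be the positive and negative parts of $p_i'-p_i=q_i-q_i'$. They have the same total mass $\delta$, and $d^-\le p_i$, $d^+\le q_i$. Define a law for $(x_i,y_i,x_i',y_i')$ by placing, for all labels $a,b$,

- mass $d^-(a)\,d^+(b)/\delta$ on $(a,b,b,a)$;
- mass $(p_i-d^-)(a)\,(q_i-d^+)(b)/(1-\delta)$ on $(a,b,a,b)$.

Terms with a zero denominator are omitted. The four marginals are $p_i,q_i,p_i',q_i'$.

Sample these quadruples independently over $i$. Then $(x',y')$ is always an exchange of $(x,y)$, and taking expectations gives the claim. □

Now let $X$ be a random point of $P$, and let $\bar X$ be the mean of $2^t$ independent copies of $X$. Applying the proposition $t$ times with $p'=q'=(p+q)/2$ gives

$$|EF(X)-EF(\bar X)|\le\tfrac t2\,\|f\|_{\rm mod}.\tag{3.1.1}$$

## 3.2 The covering entropy potential

Let $\mathcal W\subseteq[q]^c$ be a set of words in which every label occurs at every coordinate. A *cover* of $x\in[q]^c$ is a map $\sigma:\{1,\dots,c\}\to\mathcal W$ such that the word $\sigma(i)$ agrees with $x$ at coordinate $i$. With $I$ a uniformly random coordinate, define

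$$h(x)=\min_{\sigma}H(\sigma(I)),\qquad f_{\mathcal W}(x)=\tfrac12\big(\log c-h(x)\big).$$

Let $\operatorname{agr}(x,w)$ be the number of coordinates at which $x$ and $w$ agree, and let $a(x)=\max_{w\in\mathcal W}\operatorname{agr}(x,w)$.

**Proposition 3.2.1 (large range and small norm).** *We have $\|f_{\mathcal W}\|_{\rm mod}\le1$ and $0\le f_{\mathcal W}(x)\le\frac12\log a(x)$. On $\mathcal W$, the potential equals $\frac12\log c$.*

*Proof.* The variable $\sigma(I)$ takes at most $c$ values, each with probability at most $a(x)/c$. Hence $\log(c/a(x))\le h(x)\le\log c$. A word of $\mathcal W$ has a constant cover, so $h=0$ on $\mathcal W$.

For the norm, fix a nonempty proper set $S$ of coordinates, and let $J$ indicate whether $I\in S$. Every cover satisfies

$$H(\sigma(I)\mid J)\le H(\sigma(I))\le H(\sigma(I)\mid J)+1.$$

So $g\le h\le g+1$, where $g(x)=\min_\sigma H(\sigma(I)\mid J)$.

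The restrictions of $\sigma$ to $S$ and $\bar S$ can be optimized separately. Thus $g$ is a function of $x_S$ plus a function of $x_{\bar S}$, and it cancels in every exchange along $S$. The remainder $h-g$ lies in $[0,1]$, so it contributes at most 2 in absolute value. Therefore $\|h\|_{\rm mod}\le2$. □

# Chapter 4. Additive bounds for the LP relaxation

Let $\mu$ be a distribution on $[k]^r$ with marginals $p\in P$. We bound the change in the expectation of a potential $f$ when $\mu$ is replaced by the product of its marginals. We do so first in terms of $r$, then independently of $r$.

## 4.1 Dependence on the clique size

**Proposition 4.1.1 (bound by the clique size).** *We have*

$$|E_\mu f-F(p)|\le\tfrac12\lceil\log r\rceil\,\|f\|_{\rm mod}.$$

*For $r=2$, the coefficient can be replaced by $\frac12(1-\frac1k)$.*

*Proof.* For a partition $\Pi$ of the coordinates, let $\mu_\Pi$ be the product of the marginals of $\mu$ on the blocks. Draw $x,y$ independently from $\mu_\Pi$ and exchange them along $S$. Both $x'$ and $y'$ have law $\mu_{\Pi'}$, where $\Pi'$ is the common refinement of $\Pi$ and $\{S,\bar S\}$. So this refinement changes the expectation of $f$ by at most $\frac12\|f\|_{\rm mod}$.

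Starting from a single block and splitting by binary digits, we reach singletons in $\lceil\log r\rceil$ steps.

For $r=2$ there is one step. Its four-term difference vanishes when $x_1=y_1$, an event of probability at least $1/k$. □

## 4.2 Dependence on the number of labels

**Proposition 4.2.1 (bound by the spread of the marginals).** *Let $s=\max_i\sum_a\sqrt{p_{ia}}$, so that $1\le s\le\sqrt k$. For every $r$,*

$$|E_\mu f-F(p)|\le(\log s+26)\,\|f\|_{\rm mod}.$$

Averaging about $s^2$ samples brings each coordinate near its marginal in expectation. When $r$ is large, however, some coordinates will still be far away. The proof shows that these cost only a constant, by packing the errors of three samples into two.

*Proof.* By homogeneity, it suffices to bound the left side by $\log s+26$ whenever $\|f\|_{\rm mod}\le1$. By continuity we may assume that all $p_{ia}>0$.

Drop the entry of label 0 from each distribution. This affine change of coordinates identifies $P$ with the set of nonnegative $r\times(k-1)$ arrays whose rows sum to at most 1. Subtract a constant from $f$ so that $F(0)=0$. Proposition 3.1.1 then gives

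$$|F(z+w)-F(z)-F(w)|\le1\qquad\text{whenever } z,w,z+w\in P.\tag{4.2.1}$$

For $u\in\mathbb R^{k-1}$, define the Euclidean norms

$$\|u\|_{(i)}^2=s\sum_{a\ge1}\frac{u_a^2}{\sqrt{p_{ia}}}.$$

By Cauchy–Schwarz, $\|u\|_1\le\|u\|_{(i)}$.

Call a jointly distributed pair $(X,Y)$ of random points of $P$ *admissible* if

$$EX=EY\qquad\text{and}\qquad E\|X_i-Y_i\|_{(i)}^2\le2\ \text{ for all } i.$$

Write $D(X,Y)=EF(X)-EF(Y)$, and let $A$ be the supremum of $|D|$ over admissible pairs. It is finite because $F$ is bounded. We show that $A\le26$ by transforming an arbitrary admissible pair $(X,Y)$ into another one.

*Step 1: averaging.* Let $(\bar X,\bar Y)$ be the mean of 8 independent copies of $(X,Y)$. By (3.1.1), $D$ changes by at most 3. Since $X-Y$ has mean zero, $E\|\bar X_i-\bar Y_i\|_{(i)}^2\le\frac14$.

*Step 2: cancellation.* Let $U$ and $W$ be the entrywise positive and negative parts of $\bar X-\bar Y$. Both lie in $P$, and $EU=EW$. Since $\bar X+W=\bar Y+U$, Proposition 3.1.1 shows that passing to $(U,W)$ changes $D$ by at most 1.

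Define the *load* $\ell_i=\max(\|U_i\|_1,\|W_i\|_1)\in[0,1]$. It is at most $\|\bar X_i-\bar Y_i\|_{(i)}$, so $E\ell_i\le\frac12$.

*Step 3: packing.* Place independent copies $(U^e,W^e)$ on the edges $e$ of the infinite 3-regular tree. Fix a coordinate $i$. Given the copies, open each edge $e$ independently with probability $\ell_i^e$.

Unconditionally, the edges are open independently with probability $E\ell_i\le\frac12$. A branching process with two potential children, each present with probability at most $\frac12$, dies out. Hence all open components are almost surely finite.

Choose a uniformly random root in each component and direct its edges away from the root. Every vertex is then the head of at most one open edge.

For an endpoint $v$ of $e$, define

$$\tau_i(e,v)=\frac{\Pr[\,e\text{ is open with head }v\mid\text{all the copies}\,]}{\ell_i^e},$$

with $\tau_i(e,v)=\frac12$ if $\ell_i^e=0$. Almost surely,

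$$\tau_i(e,u)+\tau_i(e,v)=1\ \text{ for } e=uv,\qquad\sum_{e\ni v}\tau_i(e,v)\,\ell_i^e\le1.\tag{4.2.2}$$

Do this for every $i$, and define arrays $U^{e,v},W^{e,v}$ with rows

$$U_i^{e,v}=\tau_i(e,v)U_i^e,\qquad W_i^{e,v}=\tau_i(e,v)W_i^e.$$

The construction commutes with the automorphisms of the tree, which act transitively on the pairs $(e,v)$. So the law of $(U^{e,v},W^{e,v})$ does not depend on $(e,v)$.

Fix a vertex $v$ and put

$$X'=\sum_{e\ni v}U^{e,v},\qquad Y'=\sum_{e\ni v}W^{e,v}.$$

We check that this pair is admissible. Both points lie in $P$ by (4.2.2). The two pieces of $U^e$ have the same law and sum to $U^e$, and likewise for $W^e$. Hence $EX'=\frac32EU=\frac32EW=EY'$. Since $\tau^2+(1-\tau)^2\le1$ on $[0,1]$, the same symmetry gives

$$E\|U_i^{e,v}-W_i^{e,v}\|_{(i)}^2\le\tfrac18.$$

Summing three pieces, $E\|X_i'-Y_i'\|_{(i)}^2\le\frac98\le2$.

*Step 4: the recursion.* Applying (4.2.1) once on an edge and twice at a vertex gives

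$$|EF(U)-2EF(U^{e,v})|\le1,\qquad|EF(X')-3EF(U^{e,v})|\le2.$$

Thus $|EF(U)-\frac23EF(X')|\le\frac73$, and the same holds for $W$ and $Y'$. Collecting the steps,

$$|D(X,Y)|\le3+1+\tfrac{14}3+\tfrac23|D(X',Y')|\le\tfrac{26}3+\tfrac23A.$$

Taking the supremum gives $A\le26$.

To finish, let $Z\in P$ be the indicator array of a sample from $\mu$. Then $EZ=p$, $EF(Z)=E_\mu f$ and $E\|Z_i-p_i\|_{(i)}^2\le s^2$. Let $\bar Z$ be the mean of $2^t$ independent copies, where $t=\lfloor2\log s\rfloor$. The pair $(\bar Z,p)$ is admissible. By (3.1.1),

$$|E_\mu f-F(p)|\le\tfrac t2+A\le\log s+26.\qquad\square$$

## 4.3 Discretization and optimality bound

**Proposition 4.3.1 (additive bound for all $c$ and $k$).** *From an optimal LP solution one can compute in polynomial time an assignment $x$ with $\epsilon(x)\ge\epsilon^*_{LP}-\rho M$, where*

$$\rho=\min\left\{\tfrac12\lceil\log c\rceil,\ \tfrac12\log k+26\right\}\le\tfrac12\log m+26.$$

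*For $c=2$ one can take $\rho=\frac12(1-\frac1k)$. In particular, $\alpha(c,k)\le\rho$ and $\gamma(c,k)\le\rho$.*

*Proof.* Draw the labels independently from the LP marginals $p_i$. The unary terms keep their values. By Propositions 4.1.1 and 4.2.1, each clique loses at most $\rho\|\theta_C\|_{\rm mod}$ in expectation.

The expected objective is linear in each $p_i$. As in [1, 3], we can therefore replace the $p_i$ by single labels, one node at a time, without decreasing it. □

# Chapter 5. Tightness of the bound for the LP

## 5.1 Randomly relabeled cliques

A *relabeling* of a potential permutes the labels separately at each coordinate.

**Proposition 5.1.1 (from one potential to an MRF).** *Let $f:[k]^r\to\mathbb R$ with $r\ge2$, and let $L_1,\dots,L_r\subseteq[k]$. Let $\mu$ be a distribution on $\prod_iL_i$ with uniform marginals, and let $\bar f$ be the mean of $f$ on $\prod_iL_i$. For large primes $N$ there is an MRF with $N^2$ cliques, each carrying a relabeling of $f$, such that*

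$$\epsilon^*_{LP}-\epsilon^*\ge N^2\big(E_\mu f-\bar f-o(1)\big).$$

*Proof.* Take the nodes $\{1,\dots,r\}\times\mathbb Z_N$ and the cliques $\{(i,u+iv):1\le i\le r\}$ for $u,v\in\mathbb Z_N$. Give each node $(i,\cdot)$ a unary potential that is zero on $L_i$, and so negative elsewhere that optimal assignments use only $L_i$.

On each clique, compose $f$ with independent uniformly random permutations of the sets $L_i$. The corresponding relabelings of $\mu$ all have uniform marginals. They therefore form a feasible LP solution, of value $N^2E_\mu f$.

For a fixed assignment using the sets $L_i$, the objective is a sum of $N^2$ independent bounded variables of mean $\bar f$. For fixed $\eta>0$, Hoeffding's inequality shows that it exceeds $N^2(\bar f+\eta)$ with probability $e^{-\Omega(N^2)}$. There are at most $k^{rN}$ assignments, so a union bound completes the proof. □

## 5.2 The worst-case gap

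**Proposition 5.2.1 (LP gap).** *For all $c,k\ge2$,*

$$\gamma(c,k)\ge\tfrac12\log\frac{ck}{c+k-1}\ge\tfrac12\log m-\tfrac12.$$

*Moreover, $\gamma(2,k)=\frac12(1-\frac1k)$.*

*Proof.* Let $\mathcal W$ consist of the $k$ constant words, and let $\mu$ be uniform on $\mathcal W$. Then $h(x)$ is the entropy of the label frequencies $\hat x_a$ of $x$. Propositions 3.2.1 and 5.1.1 give $\gamma(c,k)\ge\frac12Eh(x)$, with $x$ uniform on $[k]^c$. Using Jensen's inequality twice,

$$Eh(x)\ge-\log E\sum_a\hat x_a^2=-\log\Big(\frac1c+\frac{c-1}{ck}\Big).$$

For $c=2$ we have exactly $Eh(x)=1-\frac1k$, which matches Proposition 4.3.1. □

## 5.3 Comparison with other norms

One might hope to improve the bound by changing the norm. The next result limits the gain to a factor $O(\log m)$, for every individual potential.

**Proposition 5.3.1 (the modularity norm is necessary).** *Let $\Phi$ be a real function of potentials that is invariant under relabeling and negation. Suppose that $\epsilon^*_{LP}-\epsilon^*\le\sum_C\Phi(\theta_C)$ for all MRFs with parameters $c,k$. Then $\Phi(f)\ge\frac14\|f\|_{\rm mod}$ for every clique potential $f$.*

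*Proof.* Let $x,y,x',y'$ attain $\|f\|_{\rm mod}$, and put $L_i=\{x_i,y_i\}$. Let $\mu$ choose $x$ or $y$ with equal probability, and let $\nu$ do the same for $x'$ and $y'$. Both have uniform marginals on the $L_i$.

Applying Proposition 5.1.1 to $f$ and $-f$ gives $\Phi(f)\ge|E_\mu f-\bar f|$ and $\Phi(f)\ge|E_\nu f-\bar f|$. Hence

$$2\Phi(f)\ge|E_\mu f-E_\nu f|=\tfrac12\|f\|_{\rm mod}.\qquad\square$$

# Chapter 6. Lower bounds beyond the LP

## 6.1 Pairwise independent codes

Let $q$ be prime and $c\ge3$. Let $\mathcal W$ be a proper linear subspace of $\mathbb F_q^c$ that is *pairwise independent*, meaning that its projection to any two coordinates is onto $\mathbb F_q^2$.

A $\mathcal W$*-instance* is a probability distribution over constraints $(C,b)$, where $C$ is a tuple of $c$ distinct nodes and $b\in\mathbb F_q^c$. Its *value* is $\max_x\Pr[x_C-b\in\mathcal W]$. We use two published results, each valid for every such $\mathcal W$ and every $\eta>0$.

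- **Chan [10, Theorem 1.1].** It is NP-hard to distinguish $\mathcal W$-instances of value at least $1-\eta$ from those of value at most $|\mathcal W|q^{-c}+\eta$.
- **Tulsiani [11].** There is $\kappa>0$ such that, for all large $n$, some $\mathcal W$-instance on $n$ nodes has value at most $|\mathcal W|q^{-c}+\eta$, while level $\lfloor\kappa n\rfloor$ of the Lasserre hierarchy has a solution whose local distributions satisfy every constraint.

These statements concern exact membership in $\mathcal W$. We show that they also limit partial agreement with $\mathcal W$, which is what controls the covering entropy.

**Proposition 6.1.1 (general lower bound).** *Let $c\ge4$, let $q\le k$ be prime, let $\lambda>1$, and put*

$$B(c,q,\lambda)=\frac12\log\frac{\ln\lambda}{(\lambda-1)/q+\ln(cq^2)/c}.$$

*If P ≠ NP, then $\alpha(c,k)\ge B(c,q,\lambda)$. Unconditionally, for fixed parameters and all large $n$, there are MRFs on $n$ nodes with $M\le1$ whose Lasserre relaxation at level $\Omega(n)$ exceeds $\epsilon^*$ by at least $B(c,q,\lambda)$.*

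*Proof.* By duplicating labels we may assume $k=q$. Write $B=B(c,q,\lambda)$.

Let $d=\lceil\log_qc\rceil$, and choose $c$ distinct points of $\mathbb F_q^d$. Let $\mathcal W$ consist of the evaluations of all affine functions at these points. This subspace is pairwise independent. It is proper because $d+1<c$, and $|\mathcal W|\le q^{d+1}<cq^2$.

Given a $\mathcal W$-instance, define

$$\epsilon(x)=E_{(C,b)}\,f_{\mathcal W}(x_C-b).$$

By Proposition 3.2.1 and the triangle inequality, this MRF has $M\le1$. Fix $0<\eta\le q^{-c}$.

*Instances of high value.* If the value is at least $1-\eta$, then $\epsilon^*\ge\frac{1-\eta}2\log c$, because $f_{\mathcal W}\ge0$.

*Instances of low value.* Suppose that the value is at most $|\mathcal W|q^{-c}+\eta$, and hence at most $cq^{2-c}$. Fix any assignment $x$, and perturb it independently at each node. The new label $y_i$ equals $x_i$ with probability $\lambda/(\lambda+q-1)$, and equals each other label with probability $1/(\lambda+q-1)$. Since the nodes of $C$ are distinct,

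$$\Pr[y_C-b=w]=\frac{\lambda^{\operatorname{agr}(x_C-b,\,w)}}{(\lambda+q-1)^c}.$$

Sum over $w\in\mathcal W$ and average over the constraints. The result is the expected weight satisfied by $y$, which is at most the value of the instance. Therefore

$$E_{(C,b)}\,\lambda^{a(x_C-b)}\le cq^{2-c}(\lambda+q-1)^c\le cq^2e^{c(\lambda-1)/q}.$$

By Jensen's inequality,

$$E_{(C,b)}\,a(x_C-b)\le\frac{\ln(cq^2)+c(\lambda-1)/q}{\ln\lambda}=c\,2^{-2B}.$$

Proposition 3.2.1 and concavity of the logarithm now give $\epsilon(x)\le\frac12\log c-B$. Since $x$ was arbitrary, $\epsilon^*\le\frac12\log c-B$.

*Conclusion.* The optima in the two cases differ by at least $B-\frac\eta2\log c$. Replace the fixed table $f_{\mathcal W}$ by a rational table within $\eta$ of it. This changes every objective value by at most $\eta$ and leaves $M\le1+4\eta$. For small enough $\eta$, an algorithm with a coefficient below $B$ would distinguish the two cases, which is NP-hard by Chan's theorem.

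On Tulsiani's instances, the given Lasserre solution has objective $\frac12\log c$, whereas $\epsilon^*\le\frac12\log c-B$. □

**Proposition 6.1.2 (the leading term is optimal).** *Assume P ≠ NP. For all $c,k\ge2$,*

$$\alpha(c,k)\ge\tfrac12\log m-\tfrac12\log\log m-1.$$

*If $c\ge k\log k$ or $k\ge c^2$, then*

$$\alpha(c,k)\ge\tfrac12\log m-\tfrac32.$$

*The same bounds hold unconditionally for the Lasserre gap at level $\Omega(n)$, in the sense of Proposition 6.1.1.*

*Proof.* The bounds are negative for $m<4$, so assume $m\ge4$. We may use any clique size up to $c$. The primes below exist by Bertrand's postulate.

For the first bound, use clique size $m$, a prime $q\in(m/2,m]$ and $\lambda=e$. Then

$$2^{-2B}\le\frac{2(e-1)+3\ln m}{m}\le\frac{4\log m}{m}.$$

If $c\ge k\log k$, use clique size $\lceil k\log k\rceil\le k^2$, a prime $q\in(k/2,k]$ and $\lambda=e$. Then

$$2^{-2B}\le\frac{2(e-1)+4\ln2}{k}\le\frac8k.$$

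If $k\ge c^2$, use clique size $c$, a prime $q\in(c^2/2,c^2]$ and $\lambda=c$. Then

$$2^{-2B}\le\frac{2+5\ln c}{c\ln c}\le\frac8c.\qquad\square$$

## 6.2 The exact limit for many labels

For fixed $c$ and growing $k$, the additive constant can be removed. We use the following consequence of the PCP and parallel repetition theorems [17, 18].

For every $\eta>0$ there is $k$ for which the following problem is NP-hard. The input is a bipartite graph with a map $\pi_e:[k]\to[k]$ on each edge $e=uv$, where $u$ is on the left. One must distinguish the case where some labeling satisfies $\pi_e(x_u)=x_v$ on all edges from the case where every labeling satisfies at most a fraction $\eta$ of the edges.

The reduction below uses stars of edges, as in Feige's multi-prover system [19].

**Proposition 6.2.1 (exact limit).** *If P ≠ NP, then $\lim_{k\to\infty}\alpha(c,k)\ge\frac12\log c$. If moreover $c$ is a power of two, then*

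$$\lim_{k\to\infty}\alpha(c,k)=\lim_{k\to\infty}\gamma(c,k)=\tfrac12\log c.$$

*Proof.* Let $\mathcal W$ be the set of constant words. Create $c$ nodes $(u,1),\dots,(u,c)$ for each left vertex $u$. Choose a right vertex $v$ with probability proportional to its degree, and then $c$ independent uniform edges $e_j=u_jv$ at $v$. Define

$$\epsilon(x)=E\,f_{\mathcal W}\big(\pi_{e_1}(x_{(u_1,1)}),\dots,\pi_{e_c}(x_{(u_c,c)})\big).$$

This MRF has polynomial size and $M\le1$. In the satisfiable case, $\epsilon^*=\frac12\log c$.

In the other case, fix $x$ and indices $j\ne l$. Given $v$, the $l$-th argument is independent of $e_j$, so it defines a randomized labeling of the right vertices. It therefore equals the $j$-th argument with probability at most $\eta$. The potential vanishes when all its arguments differ, so $\epsilon^*\le\binom c2\eta\cdot\frac12\log c$.

Rounding the table as before and letting $\eta\to0$ proves the first claim. The second follows from Propositions 4.3.1 and 5.2.1. □

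# Chapter 7. Synthesis and Conclusion

## 7.1 Summary

The modularity-norm bound extends to all clique sizes and label sets, with a coefficient governed by the smaller of the two parameters. Table 7.1 collects the results.

| Quantity | Range | Lower bound | Upper bound |
|---|---|---|---|
| $\gamma$ | all $c,k$ | $\frac12\log m-\frac12$ | $\frac12\log m+26$ |
| $\gamma$ | $c=2$ | $\frac12(1-\frac1k)$ | $\frac12(1-\frac1k)$ |
| $\alpha$ | all $c,k$ | $\frac12\log m-\frac12\log\log m-1$ | $\frac12\log m+26$ |
| $\alpha$ | $c\ge k\log k$ | $\frac12\log k-\frac32$ | $\frac12\log k+26$ |
| $\alpha$ | $k\ge c^2$ | $\frac12\log c-\frac32$ | $\frac12\lceil\log c\rceil$ |
| $\alpha,\gamma$ | $c=2^t$, $k\to\infty$ | $t/2$ | $t/2$ |

Table 7.1: The optimal coefficient of $M$ for the LP ($\gamma$) and for polynomial-time algorithms ($\alpha$). Lower bounds on $\alpha$ assume P ≠ NP.

## 7.2 Open questions

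In the range $\sqrt k<c<k\log k$, our bounds on $\alpha$ can differ by $\frac12\log\log m+O(1)$. We do not know whether $\gamma(k,k)-\alpha(k,k)$ is bounded.

The constant 26 has not been optimized, and the explicit hardness bounds are vacuous for small $m$. In particular, we have not determined $\alpha(2,2)$, or the limit of $\gamma(c,k)$ as $c\to\infty$ with $k$ fixed.
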